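# Sharp Bounds between the Terminal Representation and the Top Eigenvector of the Default Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The top eigenvector of the default representation (DR) supports reward shaping and option discovery in reinforcement learning. Esterhuysen and Jonsson proposed a column of the *terminal representation* (TR) as a cheaper substitute. They showed that, under a spectral condition, this column is the first term of a series for the eigenvector. We determine how far apart the two vectors can be. Writing $m$ for the column and $v$ for the eigenvector, we prove entrywise bounds $m\le v\le Km^\kappa$ with an explicit prefactor and the best possible exponent. For reversible dynamics no spectral condition is needed, provided that one additional state may be treated as terminal. The optimal exponent is then a closed-form function of the two leading eigenvalues, and is at least the square root of their relative gap. For irreversible dynamics we find the optimal exponent at every level of asymmetry, under a coercivity condition. The original spectral condition alone does not suffice there: it allows the eigenvector to grow exponentially away from the goal while the TR decays. Our method also covers the symmetrised DR used in practice.

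## 1 Introduction

A state representation in reinforcement learning (RL) is often used only through one vector derived from it. For the *default representation* (DR) [1] this is the top eigenvector. Its entries span many orders of magnitude, so applications work with its logarithm [2, 3].

Esterhuysen and Jonsson [4] introduced the *terminal representation* (TR), whose columns require no eigendecomposition. Their Theorem 5.1 assumes that the best terminal reward is large enough, and expresses the top DR eigenvector $v$ as an infinite series whose first term is a TR column $m$. The remaining terms involve all powers of the non-terminal DR, and the theorem does not bound them.

We strengthen that theorem to a sharp comparison. For reversible dynamics, with leading eigenvalues $\beta>\beta_2$, it reads

$$
m(s)\le v(s)\le K\,m(s)^{\kappa},\qquad \kappa=\frac{\operatorname{arcosh}(1+1/\beta_2-1/\beta)}{\operatorname{arcosh}(1+1/\beta_2)}\ \ge\ \sqrt{1-\beta_2/\beta}.
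$$

The results have four main features:

- **Entrywise Control** - The logarithms of $m$ and $v$ agree up to the factor $\kappa$ and an additive term, however far the state is from the goal.
- **No Spectral Condition** - The reversible bound holds for all terminal rewards, including those for which the eigenvector vanishes at every terminal state.
- **Irreversible Dynamics** - A second bound covers everything from reversible to one-way transitions.
- **Optimality** - The exponents cannot be increased for any value of the parameters.

## 2 Background

**Linearly-solvable Markov decision process:** An LMDP [5] has finite non-empty sets $\mathcal S$ and $\mathcal T$ of non-terminal and terminal states. Let $\mathcal S^+=\mathcal S\cup\mathcal T$ and $S=|\mathcal S|$. The default policy induces a transition matrix $P$ on $\mathcal S^+$ whose terminal rows are zero. The reward $\mathcal R:\mathcal S^+\to\mathbb R$ is negative on $\mathcal S$, and deviating from $P$ costs $\lambda>0$ times a KL-divergence. If $V$ is the optimal value function, then $z=e^{V/\lambda}$ satisfies

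$$
z(s)=e^{\mathcal R(s)/\lambda}\sum_{s'}P(s,s')z(s'),\qquad s\in\mathcal S.
$$

We write $R=\operatorname{diag}(e^{\mathcal R/\lambda})$ and $\gamma=\max_{s\in\mathcal S}e^{\mathcal R(s)/\lambda}<1$. Inequalities and powers of vectors are entrywise.

**Default representation:** Let $L=R^{-1}-P$. The DR is $Z=L^{-1}$, and its top eigenvalue is the spectral radius $\beta=\rho(Z)$. For a set $U$ of states, $L_U$ and $P_U$ denote principal submatrices, and $Z_U=(L_U)^{-1}$.

**Terminal representation:** The TR is $M=Z_{\mathcal S}P_{\mathcal S\mathcal T}$, where $P_{\mathcal S\mathcal T}$ is the block of transitions from $\mathcal S$ to $\mathcal T$. Its column for $\tau$ is the exponentiated optimal value of the task with terminal reward $0$ at $\tau$ and $-\infty$ at the other terminal states. Let $\tau^*$ have the largest terminal reward. Theorem 5.1 of [4] states that if

$$
e^{\mathcal R(\tau^*)/\lambda}>\rho(Z_{\mathcal S}),\tag{1}
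$$

then $\beta=e^{\mathcal R(\tau^*)/\lambda}$, with an eigenvector equal to $\sum_{k\ge0}\beta^{-k}Z_{\mathcal S}^kM_{\cdot,\tau^*}$ on $\mathcal S$ and to the indicator of $\tau^*$ on $\mathcal T$. It also notes that $e^{\mathcal R(\tau^*)/\lambda}>\gamma/(1-\gamma)$ implies (1).

**M-matrices:** Let $A$ be a real square matrix with non-positive off-diagonal entries, and let $\ell(A)$ be the smallest real part of its eigenvalues. We use three standard facts [6].

- (F1) $\ell(A)$ is an eigenvalue. If $A$ is irreducible, it is simple and is the unique eigenvalue with a positive eigenvector.
- (F2) A principal submatrix $A'$ has $\ell(A')\ge\ell(A)$. The inequality is strict if $A$ is irreducible and $A'$ is proper.
- (F3) If $\ell(A)>0$, then $A^{-1}\ge0$ and $\rho(A^{-1})=1/\ell(A)$. The diagonal entries of $A^{-1}$ lie in $(0,1/\ell(A)]$, and $A^{-1}>0$ if $A$ is irreducible.

The matrix $L$ is block triangular, and its diagonal blocks are strictly diagonally dominant with positive diagonal. Hence $\ell(L)=1/\beta>0$.

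## 3 Related work

The DR [1] is a reward-aware relative of the successor representation [7], and Tse et al. [2] developed its uses in RL. Besides [4], the closest result is due to Tse and Machado [3]. For absorbing terminal states with reward $-\delta$, they show that the terminal columns of the DR span its top eigenspace in the limit $\delta\to0$. They point out that this does not cover the symmetrised DR that their algorithm uses. Section 6 treats both $\delta>0$ and the symmetrised matrix.

The eigenvector identity in Section 4 is classical in substance. The choice of communicating class comes from Frobenius–Victory theory [8]. The formula is a matrix form of the hitting-time representation that Diaconis and Miclo [9] attribute to Jacka and Roberts. Diaconis and Miclo use it to bound $\max v/\min v$ for reversible chains by a product over the spectrum, which resembles our preliminary bound (2).

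Our main proofs use the exponential weights of Combes and Thomas [10] and Agmon [11]. Building the weight from the ratio of two positive supersolutions is an idea from the theory of optimal Hardy inequalities [12, 13]. Keller and Pogorzelski [14] use Hardy inequalities to obtain weighted $\ell^2$ decay on infinite graphs. Other work bounds eigenvectors of symmetric matrices through path metrics built from a landscape function [15] or a potential [16]. We also borrow a moment-doubling argument from concentration of measure [17, 18]. To our knowledge, the entrywise power bounds of Section 5 and their exact exponents are new.

## 4 Anchored terminal representation for LMDPs

When $e^{\mathcal R(\tau^*)/\lambda}<\rho(Z_{\mathcal S})$, every top eigenvector vanishes on $\mathcal T$. To handle this case we take up the suggestion in [4] of treating other states as terminal. One such state is enough.

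**Anchors:** A communicating class $C$ of $P$ is *dominant* if $\rho(Z_C)=\beta$. Each terminal state forms its own class. An *anchor* is a state in a dominant class that cannot be reached from any other dominant class.

Given an anchor $x$, let $U\subseteq\mathcal S$ be the set of states other than $x$ from which $x$ is reachable. Let $W=U\cup\{x\}$ and $p=(P(s,x))_{s\in U}$. Once $x$ is treated as terminal, its TR column is

$$
m_U=Z_Up,\qquad m(x)=1,\qquad m=0\ \text{ outside }W.
$$

For $x\in\mathcal T$ this is the usual column of $M$. Since $L_U\mathbf 1\ge p$, we have $0\le m\le1$. We assume $U\ne\emptyset$, because otherwise $m$ is itself a top eigenvector.

**Theorem 4.1.** *Every LMDP has an anchor. For each anchor $x$ we have $\rho(Z_U)<\beta$, and*

$$
v_U=(L_U-\beta^{-1}I)^{-1}p=\sum_{k\ge0}\beta^{-k}Z_U^k\,m_U,\qquad v(x)=1,\qquad v=0\ \text{ outside }W
$$

*defines a top eigenvector of $Z$. Moreover,*

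$$
m\le v\le\big(1-\rho(Z_U)/\beta\big)^{-|U|}\,m.\tag{2}
$$

*Proof:* See Section A.1. ∎

Under (1) the state $\tau^*$ is an anchor, and $Z_{\mathcal S}$ acts as $Z_U$ on vectors supported in $U$. We thus recover the theorem of [4]. The factor in (2) is exponential in the number of states, and it is attained by one-way dynamics (Theorem 5.3). The next section replaces it by a change of exponent.

## 5 Structure of the top eigenvector

Throughout this section, $x$, $m$ and $v$ are as in Theorem 4.1.

**The exponent:** Let $F_\epsilon(u)=\cosh u+\epsilon\sinh u-1$. For $\epsilon\in[0,1]$ this is an increasing bijection of $[0,\infty)$. For $0<b<\beta$ define

$$
g=1-\frac b\beta,\qquad \kappa_\epsilon=\frac{F_\epsilon^{-1}(1/b-1/\beta)}{F_\epsilon^{-1}(1/b)}.
$$

The extreme cases are

$$
\kappa_0=\frac{\operatorname{arcosh}(1+1/b-1/\beta)}{\operatorname{arcosh}(1+1/b)},\qquad \kappa_1=\frac{\log(1+1/b-1/\beta)}{\log(1+1/b)}.
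$$

Lemma A.1 shows that $g\le\kappa_\epsilon<1$ and $\kappa_0\ge\sqrt g$.

**Arbitrary dynamics:** Choose positive weights $\nu$ on $U$ and $\epsilon\in[0,1]$ such that, for all $s,s'\in U$,

$$
\sum_{t\in U}\nu(t)P(t,s)\le\nu(s),\qquad \big|\nu(s)P(s,s')-\nu(s')P(s',s)\big|\le\epsilon\big(\nu(s)P(s,s')+\nu(s')P(s',s)\big).\tag{3}
$$

The parameter $\epsilon$ measures irreversibility. A valid choice always exists, for example $\nu^\top=\mathbf 1^\top(I-P_U)^{-1}$ and $\epsilon=1$. We write $\chi=\max\nu/\min\nu$ and $\langle f,f'\rangle_\nu=\sum_s\nu(s)f(s)f'(s)$.

**Theorem 5.1.** *Assume (3). Let $0<b<\beta$ satisfy $\langle f,L_Uf\rangle_\nu\ge\langle f,f\rangle_\nu/b$ for all $f\in\mathbb R^U$, and put $\kappa=\kappa_\epsilon$. Then for every $s\in U$,*

$$
m(s)\le v(s)\le K\,m(s)^\kappa,\qquad K=\frac{(b\,\chi\,\|p\|_1)^{(1-\kappa)/2}}{\kappa g}.\tag{4}
$$

*If $\beta>\gamma/(1-\gamma)$, then $b=\gamma/(1-\gamma)$ is always admissible. For this $b$ we also have $v\le m^{\kappa_1}$.*

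*Proof:* See Section A.3. ∎

**Reversible dynamics:** Here no assumption on the spectrum is needed. For a non-terminal anchor, Theorem 5.1 requires $b\ge\rho(Z_U)$, which may be very close to $\beta$ even when the DR has a large eigengap. The next theorem shows that the eigengap itself controls the exponent.

**Theorem 5.2.** *Suppose that $\nu(s)P(s,s')=\nu(s')P(s',s)$ for all $s,s'\in\mathcal S$, where $\nu>0$, and let $\chi=\max_{\mathcal S}\nu/\min_{\mathcal S}\nu$. The second largest eigenvalue $\beta_2$ of $Z_W$ satisfies $\beta_2<\beta$. For any $b\in[\beta_2,\beta)$ and $\kappa=\kappa_0$,*

$$
m(s)\le v(s)\le K\,m(s)^\kappa\qquad\text{for all }s\in U.
$$

*If $x$ is terminal, $K$ is given by (4). If $x$ is non-terminal and maximises $\nu v^2$ in its class, then $K=10\,S\,\chi^{(1-\kappa)/2}/\kappa$.*

*Proof:* See Section A.4. ∎

Anchors in one class give the same $v$ up to scale, so the maximising anchor always exists. If $\beta$ is a simple eigenvalue of $Z$, one may take $b$ to be the second eigenvalue of the full DR.

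**Reward shaping:** Let $V_x=\lambda\log m$ be the optimal value of reaching $x$. Both theorems bound the eigenvector potential on $U$:

$$
V_x\le\lambda\log v\le\kappa V_x+\lambda\log K.
$$

For example, take a four-action gridworld with a uniform default policy, so that $\chi=1$ and $\|p\|_1\le1$. Use the shaping parameters of [2]: $\lambda=1.3$, non-terminal rewards at most $-1$, and goal reward $0$. Then $\beta=1$ and we may take $1/b=e^{1/1.3}-1$. This gives $m\le v\le18\,m^{0.395}$ for every size and layout of the grid.

**Optimality:** Corridors are extremal for all the bounds above.

**Theorem 5.3.** *Fix $0<b<\beta$. There are families of LMDPs, indexed by $n\ge2$, with top eigenvalue $\beta$, anchor $0$, $U=\{1,\dots,n\}$, and the following properties.*

1. *For each $\epsilon\in[0,1]$, one family has a terminal anchor and satisfies the hypotheses of Theorem 5.1 with $\chi=1$, $\|p\|_1\le1$ and $\gamma/(1-\gamma)=b$. With $\omega=F_\epsilon^{-1}(1/b)$, it has*
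$$m(n)=\Theta(e^{-\omega n}),\qquad v(n)=\Theta\big(m(n)^{\kappa_\epsilon}\big).$$
2. *For $\epsilon=0$, the same asymptotics occur in both cases of Theorem 5.2, with $\chi$ bounded and $\beta_2\to b$.*
3. *For each $q\in(0,1]$ with $qb<1$, one family has a terminal anchor, $\rho(Z_{\mathcal S})=b$, $m(i)=(qb)^i$ and $v(i)=(qb/g)^i$.*

*Proof:* See Section A.5. ∎

Parts 1 and 2 rule out any larger exponent, even if $K$ may grow subexponentially in $S$. Part 3 gives equality in (2).

Part 3 also shows that (1) alone does not make the two vectors similar. With $q=1$, $b=2/3$ and $\beta=1$, condition (1) holds, yet $m(i)=(2/3)^i$ and $v(i)=2^i$. The vectors rank the states in opposite orders. Taking $q=1$ and $b=\gamma$ produces the same reversal whenever $\gamma<\beta<\gamma/(1-\gamma)$. The threshold $\gamma/(1-\gamma)$ in Theorem 5.1 is therefore exact.

**Limitations:** Three points restrict the use of these bounds.

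- They compare magnitudes, and do not imply that the two vectors induce the same greedy policy.
- Selecting a non-terminal anchor uses information about where $v$ concentrates.
- The prefactor depends on $\chi$, and for non-terminal anchors some polynomial dependence on $S$ is unavoidable.

For the last claim, let $P(s,s')=1/(2S)$ and $e^{-\mathcal R(s)/\lambda}=2$ for $s,s'\in\mathcal S$, with one terminal state of very low reward. Then $\beta=2/3$, $\beta_2=1/2$ and $v=1$ on $\mathcal S$, while $m=1/(3S+1)$ on $U$.

## 6 Additional Properties: Absorbing Goals and Symmetrised Dynamics

**Absorbing goals:** In [3], each terminal state has a self-loop and reward $-\delta$. Its diagonal entry in $L$ is then $e^{\delta/\lambda}-1$, which corresponds in our setting to an exponentiated terminal reward of $1/(e^{\delta/\lambda}-1)$. If $0<\delta<\min_{s\in\mathcal S}|\mathcal R(s)|$, every terminal state is an anchor, and Theorem 5.1 gives $m\le v\le m^{\kappa_1}$. Since $m^{\kappa_1}\le\kappa_1m+1-\kappa_1$ and $\kappa_1\ge g$,

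$$
\|v-m\|_\infty\le1-\kappa_1\le\frac{\gamma\,(e^{\delta/\lambda}-1)}{1-\gamma}.
$$

This supplies a rate for the limit theorem of [3] that is independent of the number of states.

**Symmetrisation:** The algorithm of [3] learns a normalised column of $\widetilde Z=\widetilde L^{-1}$, where $\widetilde L=R^{-1}-(P+P^\top)/2$. Its agreement with the top eigenvector of $\widetilde Z$ is observed there empirically. The following guarantee holds with or without terminal self-loops in $P$.

**Theorem 6.1.** *Let $\widetilde L$ be irreducible and positive definite. Let $\tilde\beta_1>\tilde\beta_2$ be the leading eigenvalues of $\widetilde Z$, let $\phi$ be its positive unit eigenvector, and put $\tilde\kappa=\sqrt{1-\tilde\beta_2/\tilde\beta_1}$. For every state $x$, the column $\tilde m=\widetilde Z(\cdot,x)/\widetilde Z(x,x)$ satisfies*

$$
\tilde m\le\frac{\phi}{\phi(x)}\le\frac{10}{\tilde\kappa\,\phi(x)^2}\,\tilde m^{\tilde\kappa}.
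$$

*Proof:* See Section A.6. ∎

## 7 Conclusion

We have turned the series relating the TR to the top DR eigenvector into two-sided entrywise bounds with optimal exponents. Under reversibility, one TR column controls the eigenvector for every choice of terminal rewards. Without reversibility, the exponent depends on the asymmetry of the dynamics, and below an exact reward threshold the two vectors can order states oppositely. It remains open how to find non-terminal anchors efficiently from samples, and whether similar bounds hold for further eigenvectors.

## A Theory

Throughout the appendix, $\theta=1/\beta$ and $a=1/b$, so that $g=(a-\theta)/a$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf e_i$ is a standard basis vector.

### A.1 Proof of Theorem 4.1

The matrix $L$ is block triangular with respect to the communicating classes, so $\theta=\min_C\ell(L_C)$ and a dominant class exists. Reachability partially orders the finitely many classes, so an anchor exists.

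Let $x\in C$ be an anchor. The set $W$ is the union of $C$ and some non-dominant classes. Hence $\ell(L_W)=\theta$. The diagonal blocks of $L_U$ are those of the non-dominant classes and, if $C\ne\{x\}$, the block $L_{C\setminus\{x\}}$. By (F2), $\ell(L_U)>\theta$, which means $\rho(Z_U)<\beta$.

An eigenvector of $L_W$ for $\theta$ cannot vanish at $x$, since $\theta$ is not an eigenvalue of $L_U$. Scale it so that $v(x)=1$. The rows in $U$ then read $(L_U-\theta I)v_U=p$. No transition enters $W$ from outside, so extending by zero gives $Lv=\theta v$. Expanding $(L_U-\theta I)^{-1}=(I-\theta Z_U)^{-1}Z_U$ gives the series. Its terms are non-negative, so $v\ge m$.

For the upper bound, let $u\in[0,\theta]$, $A=L_U-uI$ and $G=A^{-1}$. We use the path-product inequality [19]

$$
G_{ik}G_{kj}\le G_{kk}G_{ij}.
$$

To verify it, note that $w=G_{\cdot j}-G_{\cdot k}G_{kj}/G_{kk}$ vanishes at $k$ and has $(Aw)_i\ge0$ for $i\ne k$. So $w\ge0$ by (F2) and (F3).

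Summing over $k$ gives $G^2\le(\operatorname{tr}G)\,G$. Thus $z(u)=(L_U-uI)^{-1}p$ satisfies

$$
z'(u)=G^2p\le\frac{|U|}{\ell(L_U)-u}\,z(u).
$$

Integrating from $z(0)=m_U$ to $z(\theta)=v_U$ proves (2). ∎

### A.2 Two preliminary inequalities

Fix $0<\theta<a$ and $\epsilon\in[0,1]$. Write $F=F_\epsilon$, $\kappa=\kappa_\epsilon$ and $\omega=F^{-1}(a)$, so that $F(\kappa\omega)=a-\theta$. Define

$$
\sigma=\frac{\kappa F'(\kappa\omega)}{F'(\omega)},\qquad \eta=a-\theta-\sigma a.
$$

**Lemma A.1.** *We have $g\le\kappa<1$, $\kappa g\le\sigma\le\kappa$ and $\eta\ge0$. If $\epsilon=0$, then $\kappa\ge\sqrt g$. For all $u\in\mathbb R$ and $|\zeta|\le\epsilon$,*

$$
F_\zeta(\kappa u)\le\sigma F_\zeta(u)+\eta.\tag{5}
$$

*Proof:* Both $F$ and $F'$ increase on $[0,\infty)$, so $\kappa<1$ and $\sigma\le\kappa$. Convexity gives $g=F(\kappa\omega)/F(\omega)\le\kappa$. The power series of $\cosh$ gives

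$$
F_0(ru)\le r^2F_0(u)\qquad(|r|\le1),\tag{6}
$$

so $g\le\kappa^2$ when $\epsilon=0$.

From $F''=F+1$ and $(F+1)^2-(F')^2=1-\epsilon^2$ we get $FF''-(F')^2=-\epsilon^2-F$. Hence $F'/F$ decreases on $(0,\infty)$. Comparing its values at $\kappa\omega$ and $\omega$ yields $\sigma\ge\kappa g$.

Let $H_\zeta(u)=F_\zeta(\kappa u)-\sigma F_\zeta(u)$. Since $H_\zeta(-u)=H_{-\zeta}(u)$, it suffices to prove (5) for $u\ge0$. Since $H_\zeta$ is affine in $\zeta$, it suffices to treat the endpoints of $[-1,\epsilon]$.

*Case $\zeta=\epsilon$:* The power series of $F'$ has non-negative coefficients, so $t\mapsto\log F'(e^t)$ is convex. Therefore $\kappa F'(\kappa u)/F'(u)$ is non-increasing in $u>0$, and it equals $\sigma$ at $u=\omega$. The maximum of $H_\epsilon$ on $[0,\infty)$ is thus $H_\epsilon(\omega)=\eta$. In particular $\eta\ge H_\epsilon(0)=0$.

*Case $\zeta=-1$:* Here $H_{-1}(0)=0$ and $H_{-1}'(u)=\sigma e^{-u}-\kappa e^{-\kappa u}\le0$. So $H_{-1}(u)\le0\le\eta$. ∎

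Call a matrix $A$ *$\epsilon$-balanced* if $\ell(A)>0$ and $A=D-Q$, where $D$ is diagonal, $Q\ge0$, and

$$
f^\top Qf\le\|f\|^2\ \text{ for all }f,\qquad |Q_{ij}-Q_{ji}|\le\epsilon(Q_{ij}+Q_{ji})\ \text{ for all }i,j.
$$

For such a matrix let $G=A^{-1}$. Take vectors $c,d\ge0$ for which $w=Gc$ and $h=G^\top d$ are strictly positive, and define

$$
\psi_i=\tfrac12\log\frac{h_i}{w_i},\qquad E_\xi(f)=\sum_{i,j}A_{ij}f_if_j\,e^{\xi(\psi_i-\psi_j)}.
$$

Put $\bar Q=(Q+Q^\top)/2$ and $\zeta_{ij}=(Q_{ij}-Q_{ji})/(Q_{ij}+Q_{ji})$, with $0/0=0$. Averaging the terms $(i,j)$ and $(j,i)$ gives

$$
E_0(f)-E_\xi(f)=\sum_{i,j}\bar Q_{ij}f_if_j\,F_{\zeta_{ij}}\big(\xi(\psi_i-\psi_j)\big).\tag{7}
$$

**Lemma A.2.** *For every $f\ge0$,*

$$
E_1(f)\ge\frac12\sum_i\Big(\frac{c_i}{w_i}+\frac{d_i}{h_i}\Big)f_i^2,\tag{8}
$$

$$
E_\kappa(f)-\theta\|f\|^2\ge\sigma E_1(f)+(1-\sigma)\big(E_0(f)-a\|f\|^2\big).\tag{9}
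$$

*Proof:* By the AM–GM inequality,

$$
f_if_je^{\psi_i-\psi_j}\le\frac12\Big(f_i^2\frac{w_j}{w_i}+f_j^2\frac{h_i}{h_j}\Big),
$$

with equality when $i=j$. Multiply by $A_{ij}$, which is non-positive for $i\ne j$, and sum. Since $Aw=c$ and $A^\top h=d$, this gives (8).

Apply (5) to each term of (7), and use $\eta\ge0$ and $f^\top\bar Qf\le\|f\|^2$. We obtain

$$
E_0(f)-E_\kappa(f)\le\sigma\big(E_0(f)-E_1(f)\big)+\eta\|f\|^2.\tag{10}
$$

As $\eta+\theta=(1-\sigma)a$, this rearranges to (9). ∎

### A.3 Proof of Theorem 5.1

**Lemma A.3.** *Let $A$ be $\epsilon$-balanced, with $f^\top Af\ge a\|f\|^2$ for all $f$. For all $c,d\ge0$,*

$$
d^\top(A-\theta I)^{-1}c\le\frac1\sigma\,(d^\top Gc)^\kappa\,\big(c^\top Gc\cdot d^\top Gd\big)^{(1-\kappa)/2}.
$$

*Proof:* By continuity we may assume $c,d>0$. By (F1), $\ell(A)\ge a>\theta$, so $z=(A-\theta I)^{-1}c$ is positive. Set

$$
f_i=e^{\kappa\psi_i}z_i,\qquad X=\sum_i\frac{c_if_i^2}{w_i},\qquad Y=\sum_i\frac{d_if_i^2}{h_i}.
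$$

Direct substitution gives $E_\kappa(f)-\theta\|f\|^2=\sum_ic_if_ie^{\kappa\psi_i}$. The last term of (9) is non-negative. Hence (8), (9) and Cauchy–Schwarz yield

$$
\sigma\sqrt{XY}\le\sigma\frac{X+Y}2\le\sum_ic_if_ie^{\kappa\psi_i}\le\sqrt X\Big(\sum_ic_iw_i^{1-\kappa}h_i^\kappa\Big)^{1/2}.
$$

Cancel $\sqrt X>0$. A second use of Cauchy–Schwarz gives

$$
d^\top z\le\sqrt Y\Big(\sum_id_ih_i^{1-\kappa}w_i^\kappa\Big)^{1/2}\le\frac1\sigma\Big(\sum_ic_iw_i^{1-\kappa}h_i^\kappa\Big)^{1/2}\Big(\sum_id_ih_i^{1-\kappa}w_i^\kappa\Big)^{1/2}.
$$

By Hölder's inequality, the two sums are at most $(c^\top w)^{1-\kappa}(c^\top h)^\kappa$ and $(d^\top h)^{1-\kappa}(d^\top w)^\kappa$. Finally, $c^\top h=d^\top w=d^\top Gc$, $c^\top w=c^\top Gc$ and $d^\top h=d^\top Gd$. ∎

*The bound (4):* Let $N=\operatorname{diag}(\nu)$, $A=N^{1/2}L_UN^{-1/2}$ and $Q=N^{1/2}P_UN^{-1/2}$. The first condition in (3) gives

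$$
\langle f,P_Uf\rangle_\nu\le\frac12\sum_{s,s'\in U}\nu(s)P(s,s')\big(f(s)^2+f(s')^2\big)\le\langle f,f\rangle_\nu.\tag{11}
$$

Together with the second condition, this shows that $A$ is $\epsilon$-balanced. The hypothesis on $b$ says that $f^\top Af\ge a\|f\|^2$.

Apply Lemma A.3 with $c=N^{1/2}p$ and $d=\nu(s)^{-1/2}\mathbf e_s$. Then $d^\top(A-\theta I)^{-1}c=v(s)$ and $d^\top Gc=m(s)$. Using $m\le1$ and (F3),

$$
c^\top Gc=\sum_{t\in U}\nu(t)p(t)m(t)\le\|p\|_1\max\nu,\qquad d^\top Gd=\frac{G_{ss}}{\nu(s)}\le\frac b{\min\nu}.
$$

Since $\sigma\ge\kappa g$, the upper bound in (4) follows. The lower bound is part of Theorem 4.1.

*The choice $b=\gamma/(1-\gamma)$:* By (11), $\langle f,L_Uf\rangle_\nu\ge(1/\gamma-1)\langle f,f\rangle_\nu$, so this $b$ is admissible.

Now let $\kappa=\kappa_1$. The function $r\mapsto r-r^\kappa$ increases on $[1,\infty)$ and equals $\theta$ at $r=1/\gamma$. For $s\in U$ and $r=e^{-\mathcal R(s)/\lambda}\ge1/\gamma$, Jensen's inequality gives

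$$
\sum_{s'}P(s,s')m(s')^\kappa\le(r\,m(s))^\kappa\le(r-\theta)\,m(s)^\kappa.
$$

Thus $(L_U-\theta I)m_U^\kappa\ge p$, and (F3) yields $m^\kappa\ge v$. ∎

### A.4 Proof of Theorem 5.2

**Lemma A.4.** *Let $A$ be irreducible and $0$-balanced, and hence symmetric. Suppose its smallest eigenvalue is $\theta$, with positive unit eigenvector $\phi$, and all other eigenvalues are at least $a>\theta$. With $\kappa=\kappa_0$, we have for all $i,j$*

$$
\phi_i\phi_j\le\frac{10}{\kappa}\,(\theta G_{ij})^\kappa.
$$

*Proof:* Take $c=\mathbf e_i$ and $d=\mathbf e_j$. Irreducibility ensures $w,h>0$. Add a constant to $\psi$ so that $\sum_k\phi_k^2\psi_k=0$, which leaves every $E_\xi$ unchanged. Define

$$
f_\xi=e^{\xi\psi}\phi\ \text{ (entrywise)},\qquad \Lambda(\xi)=\sum_k\phi_k^2e^{\xi\psi_k}.
$$

Then $\|f_\xi\|^2=\Lambda(2\xi)$, $\phi^\top f_\xi=\Lambda(\xi)$ and $E_\xi(f_\xi)=\theta\|f_\xi\|^2$. Symmetry gives $E_{-\xi}=E_\xi$. The spectral assumption gives

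$$
E_0(f_\xi)\ge a\Lambda(2\xi)-(a-\theta)\Lambda(\xi)^2.\tag{12}
$$

*Step 1: $\Lambda(\pm\kappa)\le16/9$.* Let $\xi=r\kappa$ with $|r|\le1/2$. Write $f=f_\xi$ and

$$
B=E_0(f)-E_\xi(f)=E_0(f)-\theta\|f\|^2\ge0.
$$

By (6) and (7), $B\le r^2(E_0(f)-E_\kappa(f))$. Now use (10), $E_1(f)\ge0$ and $\sigma\theta+\eta=(1-\sigma)(a-\theta)$:

$$
B\le r^2\big(\sigma E_0(f)+\eta\|f\|^2\big)\le\sigma B+r^2(1-\sigma)(a-\theta)\|f\|^2.
$$

So $B\le r^2(a-\theta)\Lambda(2\xi)$. By (12), $B\ge(a-\theta)(\Lambda(2\xi)-\Lambda(\xi)^2)$. Hence

$$
\Lambda(2\xi)\le\Lambda(\xi)^2/(1-r^2).
$$

Iterating with $r=\pm2^{-k}$, as in [17, 18], gives

$$
\log\Lambda(\pm\kappa)\le2^n\log\Lambda(\pm2^{-n}\kappa)-\sum_{k=1}^n2^{k-1}\log(1-4^{-k}).
$$

The first term tends to zero as $n\to\infty$, because $\Lambda(0)=1$ and $\Lambda'(0)=0$. By convexity, $-\log(1-t)\le4t\log(4/3)$ on $[0,1/4]$. The second term is therefore at most $2\log(4/3)$.

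*Step 2: the pointwise bound.* For $f=f_{\pm\kappa}$ the left side of (9) is zero. With (12), this gives

$$
\sigma E_1(f)\le(1-\sigma)(a-\theta)\Lambda(\pm\kappa)^2.
$$

Lemma A.1 gives $\sigma\ge\kappa g\ge g^{3/2}\ge1-\frac32(1-g)$. Also $a-\theta=\theta g/(1-g)$. Consequently

$$
E_1(f_{\pm\kappa})\le\frac{3\theta}{2\kappa}\Big(\frac{16}9\Big)^2\le\frac{5\theta}\kappa.
$$

Apply (8) to $f_\kappa$ at coordinate $j$ and to $f_{-\kappa}$ at coordinate $i$:

$$
\phi_j^2e^{2\kappa\psi_j}\le\frac{10\,\theta G_{jj}}\kappa,\qquad \phi_i^2e^{-2\kappa\psi_i}\le\frac{10\,\theta G_{ii}}\kappa.
$$

Multiply these, take square roots, and use $e^{\psi_j-\psi_i}=\sqrt{G_{ii}G_{jj}}/G_{ij}$. We obtain

$$
\phi_i\phi_j\le\frac{10}\kappa\big(\theta\sqrt{G_{ii}G_{jj}}\big)^{1-\kappa}(\theta G_{ij})^\kappa.
$$

The middle factor is at most $1$ by (F3). ∎

We now prove the theorem. Reversibility implies (3) with $\epsilon=0$ on every subset of $\mathcal S$.

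*Terminal anchor:* The matrix $L_W$ is block triangular with blocks $L_U$ and $\theta$, so $\beta_2=\rho(Z_U)<\beta$. The matrix $L_U$ is self-adjoint for $\langle\cdot,\cdot\rangle_\nu$, with smallest eigenvalue $1/\beta_2\ge1/b$. Theorem 5.1 therefore applies.

*Non-terminal anchor:* Reachability is symmetric on $\mathcal S$, so $W$ is the class of $x$. The matrix $A=N^{1/2}L_WN^{-1/2}$ is irreducible, and it is $0$-balanced by the computation in (11). By (F1), $\beta_2<\beta$.

The vector $\phi$ is proportional to $N^{1/2}v_W$, so the choice of $x$ gives $\phi(x)^2\ge1/S$. Also $m_W=Z_W(\cdot,x)/Z_W(x,x)$, because both sides equal $1$ at $x$ and are annihilated by the rows of $L_W$ in $U$. Since $\theta Z_W(x,x)\le1$, it follows that $\theta G_{sx}\le\sqrt{\nu(s)/\nu(x)}\,m(s)$. Lemma A.4 now gives

$$
v(s)=\sqrt{\frac{\nu(x)}{\nu(s)}}\,\frac{\phi(s)}{\phi(x)}\le\frac{10}{\kappa\,\phi(x)^2}\Big(\frac{\nu(x)}{\nu(s)}\Big)^{(1-\kappa)/2}m(s)^\kappa\le K\,m(s)^\kappa.
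$$

The lower bound is again part of Theorem 4.1. ∎

### A.5 Proof of Theorem 5.3

Each example is realised with one deterministic action per possible successor, chosen by the default policy with the stated probability.

*Part 1:* Let $0$ be terminal with $e^{\mathcal R(0)/\lambda}=\beta$. From $i\in U$, move to $i-1$ with probability $(1+\epsilon)/2$ and to $\min(i+1,n)$ otherwise. Set $e^{-\mathcal R(i)/\lambda}=1+a$. Then $\gamma/(1-\gamma)=b$ and $\rho(Z_{\mathcal S})\le b<\beta$, so $0$ is an anchor. Condition (3) holds with $\nu=\mathbf 1$.

For $u>0$ let $A_u=(1+F_\epsilon(u))I-P_U$, $z_u=A_u^{-1}p$ and $y_u(i)=e^{-ui}$. Since $\frac{1+\epsilon}2e^u+\frac{1-\epsilon}2e^{-u}=1+F_\epsilon(u)$, the vector $y_u$ solves the same equations as $z_u$ except in row $n$:

$$
A_u(z_u-y_u)=\tfrac{1-\epsilon}2(1-e^{-u})\,e^{-un}\,\mathbf e_n.
$$

We have $A_u^{-1}\ge0$ and $A_u\mathbf 1\ge F_\epsilon(u)\mathbf 1$. Therefore

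$$
e^{-un}\le z_u(n)\le\big(1+1/F_\epsilon(u)\big)e^{-un}.
$$

The claim follows because $m_U=z_\omega$ and $v_U=z_{\kappa_\epsilon\omega}$.

*Part 2:* For a terminal anchor, use Part 1 with $\epsilon=0$. In that example $0<v\le1$, since $A_u\mathbf 1\ge p$.

For a non-terminal anchor, keep this $v$, make state $0$ non-terminal, and add a terminal state $\tau$ with $e^{\mathcal R(\tau)/\lambda}=b/2$. With $\alpha=\min(\theta,1)/2$, set

$$
P(0,1)=P(0,\tau)=\alpha,\qquad P(0,0)=1-2\alpha,\qquad e^{-\mathcal R(0)/\lambda}=\theta+1-2\alpha+\alpha v(1)>1.
$$

Then $L_{\mathcal S}v=\theta v$ with $v>0$. By (F1) the top eigenvalue is $\beta$ and $0$ is an anchor. The vectors $m_U$ and $v_U$ are unchanged. The dynamics are reversible for $\nu(0)=1/(2\alpha)\ge1$ and $\nu=1$ on $U$, so $0$ maximises $\nu v^2$. Cauchy interlacing gives $1/\beta_2\ge\ell(L_U)\ge a$.

In both examples, the indicator of $k$ consecutive states of $U$ has Rayleigh quotient at most $a+1/k$. The min–max principle, applied to two non-adjacent intervals of length about $n/2$, gives $1/\beta_2\le a+O(1/n)$. Hence $\beta_2\to b$.

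*Part 3:* Let $0$ be terminal with $e^{\mathcal R(0)/\lambda}=\beta$. Set $P(i,i-1)=q$, $P(i,i)=1-q$ and $e^{-\mathcal R(i)/\lambda}=1+a-q>1$. Then $L_{\mathcal S}$ is triangular with diagonal $a$, so $\rho(Z_{\mathcal S})=b$. The defining equations become $a\,m(i)=q\,m(i-1)$ and $(a-\theta)v(i)=q\,v(i-1)$, which have the stated solutions. ∎

### A.6 Proof of Theorem 6.1

The vector $w=\phi/\phi(x)-\tilde m$ vanishes at $x$ and satisfies $(\widetilde Lw)(s)\ge0$ for $s\ne x$. So $w\ge0$ by (F2) and (F3).

For the upper bound, divide $\widetilde L$ by a constant large enough that the resulting matrix $A$ is $0$-balanced. This changes none of $\phi$, $\tilde m$ and $\tilde\kappa$. Apply Lemma A.4 with $\theta$ and $a$ the two smallest eigenvalues of $A$. By Lemma A.1, the resulting exponent satisfies $\kappa\ge\tilde\kappa$.

Since $G$ is symmetric with spectral norm $1/\theta$, we have $\theta G_{sx}\le1$ and $\theta G_{sx}=\theta G_{xx}\tilde m(s)\le\tilde m(s)$. Hence

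$$
\phi(s)\phi(x)\le\frac{10}{\kappa}(\theta G_{sx})^{\kappa}\le\frac{10}{\tilde\kappa}(\theta G_{sx})^{\tilde\kappa}\le\frac{10}{\tilde\kappa}\,\tilde m(s)^{\tilde\kappa}.
$$

Dividing by $\phi(x)^2$ completes the proof. ∎
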